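# Averages of strong pseudo-contractions and general alternative regularization methods in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C$ be a nonempty closed convex subset of a real Banach space $X$ and let $h:C\to C$ be a Lipschitzian $\alpha$-strong pseudo-contraction. Put $\mu=1-\alpha$ and let $K$ be a Lipschitz constant of $h-\alpha I$. In a Hilbert space, the general alternative regularization method of Yang and He accepts such a mapping because $(1-\lambda)I+\lambda h$ is a contraction whenever $\lambda\in(0,1)$ and $\lambda<2\mu/(K^2+\mu^2)$. We first prove that the same holds in every Banach space when $\lambda<2\mu/(K^2+2\mu^2)$. Neither smoothness of $X$ nor interior points of $C$ are needed. Secondly, we identify the best Lipschitz bound valid in all Banach spaces through an extremal problem on the half-line, and show that it is strictly larger than the Hilbert bound. We also show that, if arbitrary non-self mappings are admitted, a parameter $\lambda$ depending only on the constants of $h$ exists exactly when $X$ is uniformly smooth. Finally, let $T_n:C\to C$ be nonexpansive and let $(\lambda_n)\subset(0,1)$ tend to zero with divergent sum. We prove that $x_{n+1}=T_n(\lambda_nh(x_n)+(1-\lambda_n)x_n)$ converges strongly for every Lipschitzian strong pseudo-contraction $h:C\to C$ as soon as it does so for every constant $h$.

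**MSC:** 47H09; 47H06; 47J26; 47A12

**Keywords:** strong pseudo-contraction; nonexpansive mapping; dissipative mapping; numerical index; general alternative regularization method

## 1 Introduction

Let $X$ be a real Banach space and let $C\subset X$ be nonempty, closed and convex. A functional $\varphi\in X^*$ is said to *norm* a vector $v\ne0$ if $\|\varphi\|=1$ and $\varphi(v)=\|v\|$. Given $\alpha\in[0,1]$, a mapping $h:C\to X$ is *$\alpha$-pseudo-contractive* if, for all distinct $x,y\in C$, some $\varphi$ norming $x-y$ satisfies

$$\varphi\big(h(x)-h(y)\big)\le\alpha\|x-y\|.$$

It is an *$\alpha$-strong pseudo-contraction* if $\alpha<1$, and it is *dissipative* if $\alpha=0$. For such a mapping we write

$$\mu=1-\alpha,\qquad B=h-\alpha I,\qquad G_\lambda=(1-\lambda)I+\lambda h=(1-\mu\lambda)I+\lambda B,\qquad \lambda\in(0,1). \tag{1.1}$$

The mapping $B$ is dissipative. The letter $K>0$ denotes a Lipschitz constant of $B$. If $h$ is $L$-Lipschitzian, one may take $K=L+\alpha$.

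Let $T:C\to C$ be nonexpansive and let $h:C\to C$. Consider the iteration

$$x_{n+1}=T\big(\lambda_nh(x_n)+(1-\lambda_n)x_n\big),\qquad n\ge0, \tag{1.2}$$

where $(\lambda_n)\subset(0,1)$. The usual conditions on the parameters are:

(i) $\lambda_n\to0$;

(ii) $\sum_n\lambda_n=\infty$;

(iii) $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$ or $\lambda_{n+1}/\lambda_n\to1$.

For constant $h$, (1.2) is the alternative regularization method of Xu [1]. Colao et al. [2] studied it for contractions $h$. Both papers work in Banach spaces, where a basic result on the closely related Halpern iteration is the following.

**Theorem 1.1** ([3]) *Suppose that the norm of $X$ is uniformly Gâteaux differentiable and that $u\in C$. Suppose that the curve defined by $w_t=tu+(1-t)Tw_t$ converges strongly to a fixed point $z$ of $T$ as $t\downarrow0$. If* (i) *and* (ii) *hold and $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$, then the iteration $y_{n+1}=\lambda_nu+(1-\lambda_n)Ty_n$ converges strongly to $z$.*

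Yang and He enlarged the class of regularizers in Hilbert spaces.

**Theorem 1.2** ([4]) *Let $X$ be a Hilbert space, let $\operatorname{Fix}(T)\neq\emptyset$, and let $h:C\to C$ be a Lipschitzian strong pseudo-contraction. Under* (i)–(iii), *the iteration* (1.2) *converges strongly to the point $x^*\in\operatorname{Fix}(T)$ with $\langle h(x^*)-x^*,x-x^*\rangle\le0$ for all $x\in\operatorname{Fix}(T)$.*

They also showed that the usual viscosity method does not admit this enlargement. The difference has a short explanation. Expanding the square, as in [5], gives

$$\operatorname{Lip}(G_\lambda)\le\sqrt{(1-\mu\lambda)^2+\lambda^2K^2}, \tag{1.3}$$

with equality for $h(x)=(\alpha+iK)x$ on the Euclidean plane $\mathbb C$. Hence $f=G_\theta$ is a contraction when $\theta<2\mu/(K^2+\mu^2)$. Since

$$\lambda_nh+(1-\lambda_n)I=\frac{\lambda_n}{\theta}f+\Big(1-\frac{\lambda_n}{\theta}\Big)I,$$

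the iteration (1.2) is eventually the same method for the contraction $f$, with rescaled parameters.

This raises the question studied here. **In which Banach spaces does every Lipschitzian strong pseudo-contraction of a closed convex set have a contractive average $G_\lambda$, and how small must $\lambda$ be?**

Several cases are known.

- Uniform smoothness suffices. The standard inequalities [6] give a range of $\lambda$ that depends on the space. In $L^p$ with $1<p<2$ it is of order $(\mu/K^p)^{1/(p-1)}$.
- In arbitrary spaces, Liu [7] and Sastry and Babu [8] proved that Mann iterations of $h$ converge. Their estimates concern the distance to the fixed point of $h$, and they do not bound $\operatorname{Lip}(G_\lambda)$.
- Davydov et al. [9] obtained contraction estimates for mappings on the whole of $\mathbb R^n$ with an arbitrary norm, with longer steps for weighted $\ell_1$ and $\ell_\infty$ norms. Numerical ranges of Lipschitz mappings on a whole Banach space are studied in [10, 11].

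When $C=X$ there is in fact a routine argument. Put $v=x-y$ and $w=Bx-By$. Dissipativity at the pair $(x+sw,y)$ gives

$$\|v+sw\|\le\big\|v-s\big(B(x+sw)-Bx\big)\big\|\le(1+s^2K^2)\|v\|.$$

For general $C$ the point $x+sw$ is not available. The set may have no relative interior, as with the positive cone of $L^1[0,1]$, and $h$ may have no points of differentiability.

A simple example shows that the obstacle is real. Equip $\mathbb R^2$ with the $\ell_1$ norm and define $h(te_1)=2te_2$ on the line $\mathbb Re_1$. The first coordinate functional shows that $h$ is a $0$-strong pseudo-contraction, and yet

$$\|G_\lambda e_1-G_\lambda0\|=1+\lambda\qquad\text{for all }\lambda\in(0,1).$$

The same happens for the self-mapping $e_1\mapsto2e_2\mapsto0\mapsto0$ of a three-point set. So neither the condition $h(C)\subset C$ nor convexity can simply be omitted.

We prove that these two hypotheses together suffice in every Banach space, for almost the whole Hilbert range of $\lambda$. We know of no earlier result covering general closed convex sets in infinite-dimensional spaces that are not uniformly smooth. The key step replaces $B$, at a given pair of points, by a linear dissipative operator. Smoothing by convolution is a classical device, and Pérez-Hernández [11] used Gaussian convolution to linearize numerical radius problems on a whole separable space. Here we average over an infinite-dimensional cube lying inside $C$, of the kind used by Mankiewicz [12] in differentiability theory.

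Section 2 collects the lemmas. Section 3 contains the linearization, the optimal bound and two geometric characterizations. Section 4 treats (1.2) in arbitrary Banach spaces, and Section 5 treats sequences of nonexpansive mappings.

The following notation is used throughout.

1. $\operatorname{Lip}(g)$ is the least Lipschitz constant of $g$.
2. $Y_C$ is the closed linear span of $C-C$.
3. A mapping $h:C\to X$ is *tangential* if $h(x)-h(y)\in Y_C$ for all $x,y\in C$.

Every self-mapping of $C$ is tangential, and so is every mapping when $Y_C=X$. Also, $h$ is tangential exactly when $B$ is.

## 2 Preliminaries

For $v\ne0$ and $w\in X$, put

$$[v,w]=\lim_{t\downarrow0}\frac{\|v+tw\|-\|v\|}{t}.$$

The first lemma is an immediate consequence of the convexity of the norm.

**Lemma 2.1** *The function $w\mapsto[v,w]$ is sublinear and $1$-Lipschitzian. It does not change when $v$ is multiplied by a positive number. If $[v,w]\le0$, then $\|v-tw\|\ge\|v\|$ for all $t\ge0$.*

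**Lemma 2.2** ([13]) *For a bounded linear operator $A$ on a Banach space, the following are equivalent:*

(a) *$A$ is dissipative;*

(b) *$\|u-tAu\|\ge\|u\|$ for all $u$ and all $t\ge0$;*

(c) *$\|e^{tA}\|\le1$ for all $t\ge0$;*

(d) *$\varphi(Au)\le0$ whenever $\varphi$ norms $u$.*

In a nonsmooth space, an average of dissipative mappings need not be dissipative. The next lemma supplies a convex condition that survives averaging.

**Lemma 2.3** *If $B:C\to X$ is continuous, tangential and dissipative, then $[x-y,Bx-By]\le0$ for all distinct $x,y\in C$.*

*Proof* Put $v=x-y$ and $w=Bx-By\in Y_C$, and let $\varepsilon>0$. The set $C-C$ is convex and symmetric, so its span is the union of its positive multiples. Hence there is $w'=\rho(a-b)$ with $a,b\in C$, $\rho>0$ and $\|w-w'\|\le\varepsilon$.

For small $t>0$, the points $x_t=(1-t)x+ta$ and $y_t=(1-t)y+tb$ lie in $C$ and satisfy

$$x_t-y_t=(1-t)(v+sw')\neq0,\qquad s=\frac{t}{\rho(1-t)}.$$

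Choose $\varphi_t$ norming $v+sw'$ with $\varphi_t(Bx_t-By_t)\le0$. Then

$$\frac{\|v+sw'\|-\|v\|}{s}\le\varphi_t(w')\le\|w'-(Bx_t-By_t)\|.$$

Letting $t\downarrow0$ gives $[v,w']\le\varepsilon$. Thus $[v,w]\le2\varepsilon$ by Lemma 2.1. □

**Lemma 2.4** *Let $B:C\to X$ be continuous and tangential, and let $x,y\in C$. There is a separable closed convex set $C_0\subset C$, containing $x$ and $y$, such that $B|_{C_0}$ is tangential. If $Y_C$ is a Banach lattice, then $Y_{C_0}$ can be taken to be a sublattice.*

*Proof* Every separable subset of $Y_C$ lies in $Y_{C'}$ for some separable closed convex $C'\subset C$. Start with the segment $C_1$ joining $x$ and $y$. Choose increasing separable closed convex sets $C_n\subset C$ with

$$B(C_n)-B(C_n)\subset Y_{C_{n+1}}.$$

In the lattice case, require also that $|u|\in Y_{C_{n+1}}$ for all $u\in Y_{C_n}$. The closure $C_0$ of $\bigcup_{n\ge1}C_n$ has the stated properties. □

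Let $\mathcal E$ be the Banach space of real functions $f\in C^\infty[0,\infty)$ for which

$$\|f\|=\sup_{k\ge0}\,\sup_{t\ge0}|f^{(k)}(t)|<\infty,$$

and let $Df=f'$. Then $\|D\|\le1$. By Taylor's formula $e^{tD}f=f(\cdot+t)$ for $t\ge0$, so $D$ is dissipative by Lemma 2.2. Define

$$E(s)=\sup\big\{f(0)+sf'(0): f\in\mathcal E,\ \|f\|\le1\big\},\qquad s\ge0. \tag{2.1}$$

Passing from operators to scalar extremal problems in this way is familiar from the work of Bollobás on numerical ranges [14].

**Lemma 2.5** *For every $s>0$,*

$$\sqrt{1+s^2}<E(s)\le1+\frac{s^2}{2}.$$

*Proof* The upper bound follows from the identity

$$f(0)+sf'(0)=f(s)-\int_0^s(s-t)f''(t)\,dt.$$

For the lower bound, put $\tau=\arctan s$. For small $\varepsilon>0$, let

$$z=ie^{i\varepsilon-2\varepsilon^2}=-a+ib,\qquad f(t)=\operatorname{Re}e^{z(t-\tau)}.$$

Then $0<a\le\varepsilon$ and $5/6\le b\le1$. Writing $\sigma=\tau-t\le\tau$, we have

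$$f^{(k)}(t)=e^{a\sigma-2k\varepsilon^2}\cos\Big(\frac{k\pi}{2}+k\varepsilon-b\sigma\Big).$$

If $\sigma\le2k\varepsilon$, the exponential factor is at most $1$. Otherwise $b\sigma-k\varepsilon\in[\sigma/3,\sigma]\subset(0,\pi/2)$. For even $k$ this gives

$$|f^{(k)}(t)|\le e^{\varepsilon\sigma}\cos(\sigma/3)\le e^{\varepsilon\sigma-\sigma^2/18}\le e^{9\varepsilon^2/2}.$$

For odd $k$ it gives $|f^{(k)}(t)|\le e^{\varepsilon\tau}\sin\tau\le1$, once $\varepsilon$ is small. Therefore $\|f\|\le1+O(\varepsilon^2)$.

On the other hand, $z=i-\varepsilon+O(\varepsilon^2)$, so

$$f(0)+sf'(0)=\operatorname{Re}\big[(1+sz)e^{-z\tau}\big]=\sqrt{1+s^2}\,\big(1+\varepsilon(\tau-\sin\tau\cos\tau)\big)+O(\varepsilon^2).$$

Since $\tau>\sin\tau\cos\tau$, the function $f/\|f\|$ proves the strict inequality for small $\varepsilon$. □

**Lemma 2.6** ([15]) *Let $a_n,\delta_n,\sigma_n\ge0$ and $\gamma_n\in(0,1)$ satisfy, for all large $n$,*

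$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n+\sigma_n.$$

*If $\sum\gamma_n=\infty$ and $\sum\sigma_n<\infty$, then $\limsup a_n\le\limsup\delta_n$.*

The cited lemma is the case $\delta_n\to0$. The general case follows by applying it to $\max\{a_n-\delta,0\}$, where $\delta=\limsup\delta_n$ is assumed finite.

## 3 Averages of a pseudo-contraction

We begin with the linearization on which this section rests.

**Theorem 3.1** *Let $C$ be separable and let $B:C\to X$ be $K$-Lipschitzian, tangential and dissipative. For all distinct $x,y\in C$ and every $\varepsilon>0$, there is a dissipative linear operator $A:Y_C\to Y_C$ such that*

$$\|A\|\le K,\qquad\|A(x-y)-(Bx-By)\|\le\varepsilon.$$

*Proof* After translations we may assume that $y=0$ and $B0=0$. Then $B$ maps $C$ into $Y_C=\overline{\operatorname{span}}\,C$.

Firstly, we construct a probability measure carried by $C$. Let $(c_i)_{i\ge1}$ be dense in $C$, with $c_1=x$. Fix $\delta\in(0,1)$ and choose $a_i>0$ with

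$$\sum_ia_i(1+\|c_i\|)\le\delta.$$

Put $e_i=a_ic_i$. The subspace $V=\operatorname{span}\{e_i\}$ is dense in $Y_C$. For $r\in[0,1-\delta]$ and $\sigma\in[0,1]^{\mathbb N}$, set

$$Z(r,\sigma)=rx+\sum_i\sigma_ie_i.$$

The partial sums are convex combinations of $0$, $x$ and the $c_i$. Thus $Z$ is a continuous mapping of a compact metric space into $C$.

Let $p$ be a $C^1$ probability density on $\mathbb R$ supported in $[1/4,3/4]$. Let $P$ be the product of normalized Lebesgue measure on $[0,1-\delta]$ and the measures $p(\sigma_i)\,d\sigma_i$.

Secondly, we define $A$. Let $u=\sum_{i\le m}u_ie_i\in V$. If $|t|\max_i|u_i|<1/4$, then $Z+tu\in C$ almost surely. A change of variables in the Bochner integral gives

$$\Psi_u(t):=\int B(Z+tu)\,dP=\int_{[0,1]^m}b_m(\sigma_1,\dots,\sigma_m)\prod_{i\le m}p(\sigma_i-tu_i)\,d\sigma_1\cdots d\sigma_m. \tag{3.1}$$

Here $b_m$ is the continuous $Y_C$-valued function obtained by integrating $B(Z)$ over $r$ and over all $\sigma_i$ with $i>m$.

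The right side of (3.1) is differentiable at $t=0$, and its derivative is linear in $(u_1,\dots,u_m)$. Near $t=0$, the left side depends only on the vector $u$ and not on its representation. Hence

$$Au=\Psi_u'(0)$$

defines a linear mapping from $V$ into $Y_C$.

Let $u\ne0$ and let $t>0$ be small. The vector $t^{-1}(B(Z+tu)-B(Z))$ has norm at most $K\|u\|$. By Lemmas 2.1 and 2.3, it lies in the closed convex cone $\{w:[u,w]\le0\}$. Integrating and letting $t\downarrow0$, we obtain

$$\|Au\|\le K\|u\|,\qquad[u,Au]\le0.$$

Thus $A$ extends to $Y_C$ with $\|A\|\le K$. By Lemma 2.1, $\|u-tAu\|\ge\|u\|$ for $u\in V$ and $t\ge0$. This inequality passes to the closure, so $A$ is dissipative by Lemma 2.2.

Finally, we compute $Ax$, noting that $x=e_1/a_1\in V$. The function

$$\Phi(r)=\int B\Big(rx+\sum_i\sigma_ie_i\Big)\prod_ip(\sigma_i)\,d\sigma_i$$

is defined and continuous for $0\le r\le1-\delta+a_1/4$. For small $t\ge0$,

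$$\Psi_x(t)=\frac1{1-\delta}\int_0^{1-\delta}\Phi(r+t)\,dr,\qquad\text{so that}\qquad Ax=\frac{\Phi(1-\delta)-\Phi(0)}{1-\delta}.$$

Moreover, $\|\Phi(0)\|\le K\delta$ and $\|\Phi(1-\delta)-Bx\|\le K\delta(1+\|x\|)$. Consequently $\|Ax-Bx\|\le\varepsilon$ when $\delta$ is small enough. □

We can now answer the question of the introduction.

**Theorem 3.2** *Let $X$ be any real Banach space. Let $h:C\to X$ be Lipschitzian, $\alpha$-pseudo-contractive and tangential; the last condition holds if $h(C)\subset C$. Then, for $\lambda\in(0,1)$,*

$$\operatorname{Lip}(G_\lambda)\le(1-\mu\lambda)\,E\Big(\frac{\lambda K}{1-\mu\lambda}\Big)\le1-\mu\lambda+\frac{\lambda^2K^2}{2(1-\mu\lambda)}. \tag{3.2}$$

*In particular, if $\alpha<1$, then $G_\lambda$ is a contraction whenever $\lambda<2\mu/(K^2+2\mu^2)$, and*

$$\operatorname{Lip}(G_\lambda)\le1-\frac{\mu\lambda}{2}\qquad\text{whenever }\lambda\le\lambda_*:=\frac{\mu}{K^2+\mu^2}. \tag{3.3}$$

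*The first inequality in* (3.2) *is an equality, for every $\lambda$, when $X=C=\mathcal E$ and $h=\alpha I+KD$.*

*Proof* Fix distinct $x,y\in C$ and $\varepsilon>0$. Apply Theorem 3.1 on the set $C_0$ given by Lemma 2.4, and let $A$ be the resulting operator on $Y_{C_0}$.

For unit vectors $u\in Y_{C_0}$ and $\varphi\in Y_{C_0}^*$, put $f(t)=\varphi(e^{tA/K}u)$. By Lemma 2.2,

$$|f^{(k)}(t)|\le\|e^{tA/K}\|\,\|A/K\|^k\le1\qquad(k\ge0,\ t\ge0).$$

Hence $\varphi(u+sAu)=f(0)+sKf'(0)\le E(sK)$ for $s\ge0$. This means that $\|I+sA\|\le E(sK)$, and so

$$\|x-y+s(Bx-By)\|\le E(sK)\|x-y\|+s\varepsilon.$$

Let $\varepsilon\downarrow0$ and take $s=\lambda/(1-\mu\lambda)$. Then (1.1) and Lemma 2.5 give (3.2).

The right side of (3.2) is less than $1$ when $\lambda K^2<2\mu(1-\mu\lambda)$. It is at most $1-\mu\lambda/2$ when $\lambda K^2\le\mu(1-\mu\lambda)$. These are the two stated ranges.

The last assertion follows from $\|I+sD\|\ge E(s)$, which is immediate from (2.1). □

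By Lemma 2.5, the Hilbert estimate (1.3) is false in some Banach space for every choice of $\alpha$, $K$ and $\lambda$. It already fails in dimension two, because the function used in that lemma lies in a two-dimensional $D$-invariant subspace of $\mathcal E$. The loss is only of fourth order, since

$$0<E(s)-\sqrt{1+s^2}\le\frac{s^4}{8}.$$

We do not have a closed formula for $E$.

**Corollary 3.3** *In every real Banach space, a mapping $h:C\to C$ is a Lipschitzian strong pseudo-contraction if and only if $G_\lambda$ is a contraction for some $\lambda\in(0,1)$.*

*Proof* Necessity is Theorem 3.2. Conversely, suppose that $\operatorname{Lip}(G_\lambda)=q<1$. Then $h$ is Lipschitzian, and every $\varphi$ norming $x-y$ satisfies

$$\varphi\big(h(x)-h(y)\big)\le\Big(1-\frac{1-q}{\lambda}\Big)\|x-y\|.\qquad\square$$

Thus, on closed convex sets, the Lipschitzian strong pseudo-contractions are precisely the enriched contractions of Berinde and Păcurar [16].

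Some nonsmooth spaces permit much longer steps than Hilbert spaces do. The *numerical radius* of a bounded linear operator $S$ is the supremum of $|\varphi(Su)|$ over all unit vectors $u$ and all $\varphi$ norming $u$. A space has *numerical index one* if this radius equals $\|S\|$ for every $S$. All AL-spaces and AM-spaces have this property [17], including the $L^1$ spaces and the spaces of continuous functions on compact sets.

**Theorem 3.4** *Let $h$ be as in Theorem 3.2, with $\alpha\in[0,1]$. Suppose that $Y_C$ is separable with numerical index one, or is an AL-space or an AM-space. Then*

$$\operatorname{Lip}(G_\lambda)\le1-\mu\lambda\qquad\text{whenever }\lambda\in(0,1)\text{ and }\lambda(K+2\mu)\le2. \tag{3.4}$$

*Conversely, if* (3.4) *holds on $C=X$ for all bounded linear $1$-pseudo-contractions, then $X$ has numerical index one.*

*Proof* Argue as in Theorem 3.2. Take $C_0=C$ in the separable case, and use the lattice part of Lemma 2.4 otherwise. Closed sublattices of AL-spaces and AM-spaces are of the same type, so $Y_{C_0}$ has numerical index one.

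Let $\varphi$ norm a unit vector $u\in Y_{C_0}$. By Lemma 2.2,

$$1-sK\le\varphi(u+sAu)\le1.$$

Hence $\|I+sA\|\le1$ for $0\le sK\le2$. Taking $s=\lambda/(1-\mu\lambda)$ proves (3.4).

For the converse, suppose that $S$ has numerical radius at most $1$ while $\|S\|>1$. The operator $A=S-I$ is dissipative, and $\kappa=\|A\|>0$. Apply (3.4) to $h=I+4A/\kappa$ with $K=4$ and $\lambda=1/2$. This gives $\|A+(\kappa/2)I\|\le\kappa/2$, and therefore

$$\|S\|\le\frac\kappa2+\Big|1-\frac\kappa2\Big|=\max\{1,\kappa-1\}.$$

Thus $\kappa\ge1+\|S\|$. For $0<t<1$ it follows that

$$\|I-tS\|\ge\kappa-(1-t)\|S\|\ge1+t\|S\|.$$

But $-S-I$ is also dissipative, so $\|I-tS\|\le e^t+O(t^2)$ by Lemma 2.2. Letting $t\downarrow0$ yields $\|S\|\le1$, a contradiction. □

For example, every Lipschitzian $1$-pseudo-contraction of the positive cone of $L^1[0,1]$ has a nonexpansive average. The mapping $h(x)=(1+i)x$ shows that the corresponding statement fails in the Euclidean plane.

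Smoothness becomes decisive when tangentiality is dropped. A related phenomenon for numerical ranges of operators from a subspace into a larger space is studied in [18].

**Theorem 3.5** *The following are equivalent for a real Banach space $X\neq\{0\}$.*

(a) *$X$ is uniformly smooth.*

(b) *For all $L>0$ and $\alpha\in[0,1)$, there is $\lambda\in(0,1)$ such that $G_\lambda$ is a contraction for every closed convex $C\subset X$ and every $L$-Lipschitzian $\alpha$-strong pseudo-contraction $h:C\to X$.*

*Proof* Let

$$\rho(s)=\sup\Big\{\tfrac12\big(\|v+su\|+\|v-su\|\big)-1:\ \|v\|=1,\ \|u\|\le1\Big\}.$$

Uniform smoothness means that $\rho(s)/s\to0$ as $s\downarrow0$.

The implication (a)$\Rightarrow$(b) is standard. Put $v=(x-y)/\|x-y\|$ and $w=(Bx-By)/\|x-y\|$. Dissipativity gives $\|v-sw\|\ge1$, so $\|v+sw\|\le1+2\rho(sK)$ with $K=L+\alpha$. Hence $\operatorname{Lip}(G_\lambda)\le1-\mu\lambda+o(\lambda)$, uniformly in $C$ and $h$.

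Suppose that (a) fails. Since $\rho(s)/s$ is nondecreasing, there is $c>0$ with $\rho(s)>cs$ for all $s>0$. Fix $\lambda\in(0,1)$, and set

$$r=\frac{2\lambda}{c(1-\lambda)},\qquad s=\frac12\min\{1,r\}.$$

Choose $\|v\|=1$ and $\|u\|\le1$ with $\|v+su\|+\|v-su\|>2+2cs$, and let $\varphi$ norm $v$. After changing the sign of $u$ if necessary,

$$\|v+su\|>1+s\varphi(u)+cs.$$

Put $w=u-\varphi(u)v$ and $s'=s/(1+s\varphi(u))\le r$. Then $\varphi(w)=0$, $\|w\|\le2$ and $\|v+s'w\|>1+cs'$. By convexity, $\|v+rw\|>1+cr$.

On $C=\mathbb Rv$ define $h(tv)=2tw/c$. This is a $(4/c)$-Lipschitzian $0$-strong pseudo-contraction, and

$$\|G_\lambda v-G_\lambda0\|=(1-\lambda)\|v+rw\|>1+\lambda.$$

So (b) fails for $L=4/c$ and $\alpha=0$. □

## 4 Algorithms for one mapping

In this section $X$ is an arbitrary real Banach space, $h:C\to C$ is a Lipschitzian $\alpha$-strong pseudo-contraction, and $T:C\to C$ is nonexpansive. Theorem 3.2 and the contraction principle, applied to $TG_\lambda$, give the implicit form of the method at once.

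**Theorem 4.1** *If $\lambda\in(0,1)$ and $\lambda<2\mu/(K^2+2\mu^2)$, then the equation*

$$z_\lambda=T\big(\lambda h(z_\lambda)+(1-\lambda)z_\lambda\big) \tag{4.1}$$

*has exactly one solution in $C$. The iteration* (1.2) *with $\lambda_n\equiv\lambda$ converges to it geometrically, with ratio at most the bound in* (3.2).

Little room is left for improving this range. Suppose that $\lambda=2\mu/(K^2+\mu^2)<1$, so that $\omega=1-\mu\lambda+i\lambda K$ has modulus one. On $\mathbb C$, take $h(x)=(\alpha+iK)x+1$ and $Tx=\bar\omega x$. Then $TG_\lambda$ is a nonzero translation, and (4.1) has no solution.

We next consider vanishing parameters. Part (b) below uses the argument given by Sabach and Shtern [19] for contractions, and the condition in part (c) goes back to Lions [20].

**Theorem 4.2** *Let $p\in\operatorname{Fix}(T)$, assume* (i) *and* (ii), *and let $(x_n)$ be generated by* (1.2). *Then $(x_n)$ is bounded, and the following hold.*

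(a) *Under* (iii), *$\|x_n-Tx_n\|\to0$.*

(b) *Let $\lambda_n=4/(\mu(n+m))$, where $m>4/\mu$ and $m\ge4+4K^2/\mu^2$. With $R=\max\{\|x_0-p\|,\,2\|h(p)-p\|/\mu\}$,*

$$\|x_n-Tx_n\|\le\frac{(2m+16+8K/\mu)R}{n+m}.$$

(c) *If $|\lambda_{n+1}-\lambda_n|=o(\lambda_n^2)$, then $\|x_n-z_{\lambda_n}\|\to0$.*

*Proof* After discarding finitely many steps, we may assume that $\lambda_n\le\lambda_*$ for all $n$. In (b) this holds from the start. Put $\gamma_n=\mu\lambda_n/2$ and define $R$ as in (b). By (3.3),

$$\|x_{n+1}-p\|\le(1-\gamma_n)\|x_n-p\|+\lambda_n\|h(p)-p\|.$$

Hence $\|x_n-p\|\le R$ by induction. The same estimate applied to (4.1) gives $\|z_{\lambda_n}-p\|\le R$. Since $h-I=B-\mu I$, we have

$$\|h(x)-x\|\le M:=(K+2\mu)R\qquad\text{for }x\in C,\ \|x-p\|\le R.$$

Write $d_n=\|x_{n+1}-x_n\|$. Another use of (3.3) yields

$$d_n\le(1-\gamma_n)d_{n-1}+M|\lambda_n-\lambda_{n-1}|,\qquad\|x_n-Tx_n\|\le d_n+M\lambda_n. \tag{4.2}$$

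Lemma 2.6 now proves (a).

In (b), the first inequality of (4.2) becomes

$$(n+m)(n+m-1)d_n\le(n+m-1)(n+m-2)d_{n-1}+\frac{4M}{\mu}.$$

Summing and using $d_0\le2R$ gives $d_n\le(2mR+4M/\mu)/(n+m)$. The second inequality of (4.2) completes the proof of (b).

For (c), compare the two equations (4.1) with parameters $\lambda_n$ and $\lambda_{n+1}$. This gives

$$\gamma_n\|z_{\lambda_{n+1}}-z_{\lambda_n}\|\le M|\lambda_{n+1}-\lambda_n|.$$

Therefore

$$\|x_{n+1}-z_{\lambda_{n+1}}\|\le(1-\gamma_n)\|x_n-z_{\lambda_n}\|+o(\gamma_n),$$

and Lemma 2.6 applies. □

## 5 Algorithm for a sequence of mappings

Let $T_n:C\to C$ be arbitrary nonexpansive mappings, and consider

$$x_{n+1}=T_n\big(\lambda_nh(x_n)+(1-\lambda_n)x_n\big),\qquad n\ge0. \tag{5.1}$$

All three algorithms in [4] have this form. Suzuki [21] showed that convergence of the Halpern iteration implies convergence of the viscosity method for contractions and for Meir–Keeler contractions. We combine his comparison argument with a continuation step to obtain such a principle for (5.1), with the parameters unchanged.

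**Theorem 5.1** *Let $X$ be any real Banach space and assume* (i) *and* (ii). *Suppose that, for each $u\in C$, the iteration* (5.1) *with $h\equiv u$ converges strongly to a point $Qu$. Then, for every Lipschitzian strong pseudo-contraction $h:C\to C$ and every $x_0\in C$, the iteration* (5.1) *converges strongly to the unique solution of*

$$x^*=Qh(x^*).$$

*Proof* Let $h$ be $L$-Lipschitzian and $\alpha$-strongly pseudo-contractive, with $L>0$.

Firstly, we record a comparison estimate. Let $g:C\to C$ be any Lipschitzian $\alpha$-strong pseudo-contraction, and let $(x_n)$ be generated by (5.1) with $g$ in place of $h$. Suppose that

$$y_{n+1}=T_n\big(\lambda_nv_n+(1-\lambda_n)y_n\big),\qquad v_n,y_n\in C.$$

By (3.3), for large $n$,

$$\|x_{n+1}-y_{n+1}\|\le\Big(1-\frac{\mu\lambda_n}{2}\Big)\|x_n-y_n\|+\lambda_n\|v_n-g(y_n)\|.$$

Lemma 2.6 gives

$$\limsup_{n\to\infty}\|x_n-y_n\|\le\frac2\mu\limsup_{n\to\infty}\|v_n-g(y_n)\|. \tag{5.2}$$

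In particular, convergence and the value of the limit do not depend on the initial point.

Secondly, for $t\in[0,1]$ and $u\in C$, put $h_{t,u}=th+(1-t)u$. This is a Lipschitzian $\alpha$-strong pseudo-contraction of $C$. Call $t$ *good* if the iteration with $h_{t,u}$ converges for every $u\in C$, and denote its limit by $Q_tu$. By hypothesis $0$ is good. For good $t$, (5.2) implies

$$\|Q_tu-Q_tu'\|\le\frac{2(1-t)}{\mu}\|u-u'\|. \tag{5.3}$$

Let $t$ be good, and let $t<t'\le1$ with $t'-t\le\mu/(4L)$. Fix $u\in C$ and put $\theta=(t'-t)/(1-t)$. By (5.3), the mapping

$$z\mapsto Q_t\big(\theta h(z)+(1-\theta)u\big)$$

is a $\tfrac12$-contraction of $C$. Let $z$ be its fixed point and put $u'=\theta h(z)+(1-\theta)u$. A sequence $(y_n)$ generated with $h_{t,u'}$ converges to $z$, and

$$h_{t,u'}(y_n)-h_{t',u}(y_n)=(t'-t)\big(h(z)-h(y_n)\big)\to0.$$

By (5.2), every sequence generated with $h_{t',u}$ also converges to $z$. So $t'$ is good. After finitely many such steps, $1$ is good, and (5.1) converges to some $x^*$.

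Finally, apply (5.2) with the constant mapping $g\equiv h(x^*)$ and with the sequence (5.1) in the role of $(y_n)$. This gives $Qh(x^*)=x^*$. If also $z=Qh(z)$, apply (5.2) with $g=h$ and $v_n\equiv h(z)$. Then $y_n\to z$, and it follows that $z=x^*$. □

Every strong convergence theorem for constant regularizers under (i) and (ii), valid for all $u\in C$, therefore extends to Lipschitzian strong pseudo-contractions. We give two instances.

**Corollary 5.2** *Let $T:C\to C$ be nonexpansive with a fixed point. Suppose that, for every $u\in C$, the curve $w_t=tu+(1-t)Tw_t$ converges strongly to a point $Qu$ as $t\downarrow0$. Assume* (i), (ii) *and one of the following:*

(a) *$|\lambda_{n+1}-\lambda_n|=o(\lambda_n^2)$, with $X$ arbitrary;*

(b) *$\sum_n|\lambda_{n+1}-\lambda_n|<\infty$, and the norm of $X$ is uniformly Gâteaux differentiable.*

*Then, for every Lipschitzian strong pseudo-contraction $h:C\to C$, the iteration* (1.2) *converges strongly to the unique solution of $x^*=Qh(x^*)$, and $x^*\in\operatorname{Fix}(T)$. If $X$ is smooth, with normalized duality mapping $J$, then*

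$$\langle h(x^*)-x^*,J(x-x^*)\rangle\le0,\qquad x\in\operatorname{Fix}(T). \tag{5.4}$$

*Proof* Letting $t\downarrow0$ in the equation for $w_t$ shows that $Qu\in\operatorname{Fix}(T)$. By Theorem 5.1, it suffices to show that (1.2) converges to $Qu$ when $h\equiv u$.

For this $h$ we have $z_\lambda=Tw_\lambda\to Qu$, so case (a) follows from Theorem 4.2(c). In case (b), the points $y_n=\lambda_nu+(1-\lambda_n)x_n$ satisfy

$$y_{n+1}=\lambda_{n+1}u+(1-\lambda_{n+1})Ty_n.$$

Theorem 1.1 gives $y_n\to Qu$, and hence $x_{n+1}=Ty_n\to Qu$.

Now let $X$ be smooth and let $x\in\operatorname{Fix}(T)$. Since $t(u-w_t)=(1-t)(w_t-Tw_t)$ and $T$ is nonexpansive,

$$\langle u-w_t,J(x-w_t)\rangle\le0.$$

The mapping $J$ is norm-to-weak\* continuous. Letting $t\downarrow0$ with $u=h(x^*)$ proves (5.4). □
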